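# The Stationarity Floor of Randomized Sharpness-Aware Training: Its Exact Order and When It Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Sharpness-Aware Training (RST) lowers the cost of sharpness-aware minimization (SAM) by taking a SAM step with probability $p$ and a plain gradient step otherwise. For a $\beta$-smooth loss and radius $\rho$, its original convergence theorem bounds the smallest squared gradient norm up to a floor $p\beta^2\rho^2$. We determine the worst case of this quantity up to absolute constants, simultaneously in the learning rate $\alpha\le 1/\beta$, the probability, the radius, the initial gap and the horizon $T$. Unless the initial gap is small, the floor is $\Theta(\beta^2\rho^2(p^2+\alpha\beta p))$. We then show that for $p<1$ a floor can persist only on runs whose loss tends to infinity. For losses with range at most $M$ there is no floor at any radius, and the worst case is exactly
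$$(1+o(1))\,\frac{M\log\frac1{1-p}}{\alpha(1-\alpha\beta/4)\log T}.$$

## 1 Introduction

The generalization of deep networks is often linked to the flatness of the minima found in training. SAM [7] seeks flat minima by evaluating the gradient after an ascent step of length $\rho$, which doubles the cost of an iteration. Zhao, Zhang and Hu [14] proposed RST, where a Bernoulli trial with probability $p_t$ decides whether this extra cost is paid at step $t$.

Their main theorem concerns $m_T=\min_{t<T}\|\nabla L(\theta_t)\|^2$. Read in expectation, as in its proof, it states that for $\alpha_t\le1/\beta$ and $\sqrt{p_t}\rho\le1/\beta$,
$$\mathbb E\,m_T\le\frac{2(L(\theta_0)-L_*)}{\sum_{t<T}\alpha_t}+\beta^2\rho^2\,\frac{\sum_{t<T}\alpha_tp_t}{\sum_{t<T}\alpha_t}.\tag{1}$$
For constant $p$ the last term does not decay, and we call such a term a floor. For SAM itself a floor of order $\beta^2\rho^2$ is unavoidable [12, 2].

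The best guarantee we know for $p<1$ comes from the theory of biased gradients. The descent lemma of Ajalloeian and Stich [3], applied to RST, lowers the floor to $\beta^2\rho^2(p^2+\alpha\beta p(1-p))$. That argument bounds a time average, and its tightness examples choose the bias freely. In RST the bias is dictated by the loss, and arbitrarily long runs of exact gradient steps occur almost surely. It is therefore unclear whether the best iterate has any floor at all.

We settle this question for constant $\alpha$ and $p$. Our contributions are the following.

1. We find the worst case of $\mathbb E\,m_T$ up to absolute constants in all parameters (Theorem 1). The floor is attained for all time on a single five-dimensional loss.
2. For bounded losses and any $p<1$ we remove the floor from (1), and we find the optimal rate with its exact leading constant (Theorem 2).
3. We prove that almost surely RST finds arbitrarily small gradients unless its loss diverges, and we give a simple condition that rules out divergence (Theorem 3).

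### 1.1 Other Related Works

Si and Yun [12] prove upper and lower bounds for SAM at a fixed radius, and Adly and Le [2] give exact floors for a family of deterministic normalizations. Guarantees of exact stationarity on nonconvex losses typically shrink or clip the radius, or drop the normalization [4, 9, 10, 2]. This includes the analysis of SAM/SGD mixtures by Jiang et al. [8], which takes $\rho=T^{-1/4}$. We keep both the normalization and the fixed radius.

Our proofs borrow several ideas. Drori and Shamir [5] obtain lower bounds for SGD by letting noise replenish the loss. Our climbing mechanisms are modelled on travelling and flashing ratchets in physics [11]. The factor $\alpha(1-\alpha\beta/4)$ and the sawtooth derivative that attains it come from the exact analysis of gradient descent in [1]. The logarithm in Theorem 2 is the classical length of the longest run in coin tossing [6].

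## 2 Method

### 2.1 Overview of Randomized Sharpness-Aware Training

Let $L:\mathbb R^d\to\mathbb R$ be $\beta$-smooth, meaning that $\nabla L$ is $\beta$-Lipschitz, and let $L_*=\inf L>-\infty$. RST iterates
$$\theta_{t+1}=\theta_t-\alpha_t\nabla L(\theta_t+X_t\rho u_t),\qquad u_t=\frac{\nabla L(\theta_t)}{\|\nabla L(\theta_t)\|},$$
with independent $X_t\sim\mathrm{Bernoulli}(p_t)$, and $u_t=0$ at stationary points. A step is an *SGD step* if $X_t=0$ and a *SAM step* otherwise. We call $\theta_t+\rho u_t$ the *probe*. As in (1), gradients are exact until Section 3.

### 2.2 Understanding the Floor from the Loss Balance

The following intuition guides the proofs. Take $\beta=\rho=1$ and suppose that the gradient norm stays near $r$. An SGD step lowers the loss by about $\alpha r^2$, while a SAM step can raise it by about $\alpha r+\alpha^2$. For small $p$ these effects balance when $r^2\approx p^2+\alpha p$.

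A region of bounded loss cannot sustain this balance, because a long SGD run eventually exhausts the available loss. A hard instance must make RST climb forever, so that it has stored enough loss before each long run arrives.

### 2.3 Convergence Analysis of RST

All proofs are in the Appendix.

**Theorem 1.** *Let $\alpha_t=\alpha\in(0,1/\beta]$, $p_t=p\in(0,1]$, $\rho,\Delta>0$ and $T\ge1$. Put*
$$\Phi=\min\Big\{\frac{p\Delta}{\alpha},\ \beta^2\rho^2(p^2+\alpha\beta p)\Big\},\qquad B_T=\min\Big\{\beta\Delta,\ \frac{\Delta}{\alpha T}+\Phi\Big\}.$$
*Call $(L,\theta_0)$ admissible if $L$ is $\beta$-smooth and $L(\theta_0)-L_*\le\Delta$. There is an absolute constant $c>0$ such that:*

*(a) Every admissible pair satisfies $\mathbb E\,m_T\le2B_T$.*

*(b) Some admissible pair on $\mathbb R^5$ satisfies $m_T\ge cB_T$ with probability at least $1/2$.*

*(c) Some admissible pair on $\mathbb R^5$, independent of $T$, satisfies $\inf_{t\ge0}\|\nabla L(\theta_t)\|^2\ge c\min\{\beta\Delta,\Phi\}$ with probability at least $1/2$.*

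When $\Delta\ge\beta\rho^2$, both $\beta\Delta$ and $p\Delta/\alpha$ are at least $\frac12\beta^2\rho^2(p^2+\alpha\beta p)$. This gives the following.

**Corollary 1.** *If $\Delta\ge\beta\rho^2$, the supremum of $\lim_{T\to\infty}\mathbb E\,m_T$ over admissible pairs is $\Theta(\beta^2\rho^2(p^2+\alpha\beta p))$.*

Thus the floor in (1) can be multiplied by a factor of order $p+\alpha\beta$, and by nothing of smaller order. For bounded losses it can be removed entirely.

**Theorem 2.** *Fix $\alpha_t=\alpha\in(0,1/\beta]$, $p_t=p\in(0,1)$, $\rho,M>0$ and $d\ge3$. Let $W_T$ be the supremum of $\mathbb E\,m_T$ over all starting points and all $\beta$-smooth losses on $\mathbb R^d$ with $\sup L-\inf L\le M$. Then*
$$\lim_{T\to\infty}W_T\log T=\frac{M\log\frac1{1-p}}{\alpha(1-\alpha\beta/4)}.$$
*The upper bound holds in every dimension.*

The limit does not depend on $\rho$. By contrast, SAM has a positive floor even on bounded one-dimensional losses (see [12] or Proposition 2 below). Any positive frequency of SGD steps removes it.

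**Theorem 3.** *Let $\alpha_t=\alpha\in(0,1/\beta]$ and $\sup_tp_t<1$. Almost surely,*
$$\liminf_{t\to\infty}\|\nabla L(\theta_t)\|=0\qquad\text{or}\qquad L(\theta_t)\to\infty.$$
*If $\|\nabla L\|\ge\beta\rho$ wherever $L$ exceeds some fixed level, then the first alternative holds almost surely.*

The last condition covers bounded losses, Polyak–Łojasiewicz losses, and smooth Lipschitz losses with added weight decay.

## 3 General Schedules and the G-RST Framework

The G-RST scheme of [14] gives the perturbed gradient a weight $\lambda\ge0$. We also allow mini-batches. Let $L_t$ be independent $\beta$-smooth random losses, independent of the trials, with $\mathbb E\nabla L_t=\nabla L$ and $\mathbb E\|\nabla L_t-\nabla L\|^2\le\sigma^2$ at every point. With $u_t$ computed from $L_t$, the update is
$$\theta_{t+1}=\theta_t-\alpha_t\big[(1-\lambda X_t)\nabla L_t(\theta_t)+\lambda X_t\nabla L_t(\theta_t+\rho u_t)\big].$$
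The next bound is the bias–variance argument of [3] adapted to this update. We record it because Theorems 1 and 3 use it.

**Proposition 1.** *For any schedules $p_t\in[0,1]$ and $\alpha_t\in(0,1/\beta]$,*
$$\mathbb E\,m_T\le\frac{2(L(\theta_0)-L_*)+\sum_{t<T}\alpha_t\Xi_t}{\sum_{t<T}\alpha_t},$$
*where*
$$\Xi_t=\lambda^2\beta^2\rho^2\big(p_t^2+\alpha_t\beta p_t(1-p_t)\big)+\alpha_t\beta(\sigma^2+2p_t\lambda\beta\rho\sigma).$$

For RST with constant $p$, $\alpha_t\to0$ and $\sum\alpha_t=\infty$, the floor is therefore at most $p^2\beta^2\rho^2$. The constant one cannot be lowered uniformly over such schedules.

**Proposition 2.** *For $p\in(0,1]$ and $\varepsilon\in(0,1)$ there is a bounded $\beta$-smooth loss on $\mathbb R$ on which RST, started at $0$ with any learning rates, satisfies*
$$\Pr\big(|L'(\theta_t)|=(1-\varepsilon)p\beta\rho\ \text{ for all }t\big)\ge1-\frac{4p(1-p)\beta^2}{\varepsilon^2}\sum_t\alpha_t^2.$$

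In particular, Theorem 3 fails for decayed learning rates $C/(t+1)$ with small $C$.

## 4 Conclusion

For constant $\alpha$ and $p$, we determined the worst-case best-iterate gradient norm of RST up to absolute constants. For $p<1$ its floor is sustained only by runs that climb forever. On bounded losses the floor is replaced by an exact logarithmic rate that does not depend on the radius. We have not optimized the constant $c$ or the dimensions of the constructions, and matching bounds for general varying schedules remain open.

## Appendix A: Proof of Theorem 1

Replacing $L$ by $L(\rho\,\cdot)/(\beta\rho^2)$ and $\alpha$ by $\alpha\beta$, we assume $\beta=\rho=1$ in all appendices. Auxiliary symbols are local to each proof. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

### A.1 The Upper Bound

Smoothness gives $m_T\le\|\nabla L(\theta_0)\|^2\le2\Delta$. Proposition 1 with $\lambda=1$ and $\sigma=0$ gives $\mathbb E\,m_T\le2\Delta/(\alpha T)+p^2+\alpha p$.

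Let $\bar\theta_j$ be the gradient descent path from $\theta_0$, so that $\sum_j\|\nabla L(\bar\theta_j)\|^2\le2\Delta/\alpha$. The first SAM step has index $j<T$ with probability at most $p$, and in that case $m_T\le\|\nabla L(\bar\theta_j)\|^2$. If there is no such step, then $m_T\le2\Delta/(\alpha T)$. Hence $\mathbb E\,m_T\le2\Delta/(\alpha T)+2p\Delta/\alpha$. These three bounds prove (a).

### A.2 Reduction of the Lower Bounds

For $D>0$, let $\psi_D(s)=s$ on $[-D,\infty)$, and let $\psi_D'$ vanish on $(-\infty,-2D]$ and be affine on $[-2D,-D]$. Then $\psi_D\ge-3D/2$ and $0\le\psi_D'\le1$. If $F$ is $b$-smooth and $\|\nabla F\|\le g$, then $\psi_D\circ F$ is $(b+g^2/D)$-smooth.

Sections A.3 and A.4 construct admissible pairs for which, with probability at least $1/2$, $\inf_t\|\nabla L(\theta_t)\|^2$ is at least an absolute constant times

- **(I)** $\min\{p^2,\Delta,p\Delta/\alpha\}$, for all parameters;
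- **(II)** $\min\{\alpha p,p\Delta/\alpha\}$, provided $p\le c_*\alpha$, where $c_*\in(0,1)$ is absolute.

Using (II) when $p\le c_*\alpha$ and (I) otherwise proves (c).

Next take $L(z)=\psi_D(rz)$ with $z_0=0$, $D=\Delta/2$ and $r^2=\min\{D,D/(\alpha T)\}$. This pair is admissible. The first $T$ iterates and their probes lie in the linear region, so $m_T=r^2$. Since
$$B_T\le\min\{\Delta,\Delta/(\alpha T)\}+\min\{\Delta,\Phi\},$$
either this example or the one from (c) proves (b). Examples in lower dimension are padded with unused coordinates.

### A.3 Construction (I)

We first build a helix that separates the iterates from their probes. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, with cylindrical coordinates $(\varrho e^{i\vartheta},v)$. Fix a smooth $\chi(\varrho)\in[0,1]$ equal to $0$ for $\varrho\le1.02$ and to $1$ for $\varrho\ge1.05$.

**Lemma 1.** *For $0<h\le1/10$, put $\omega=\frac2h\arctan\frac h2\in[0.99,1]$ and*
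$$x_j=\big(e^{-i\omega h(j+1/2)}(1+ih/2),\,-hj\big),\qquad n_j=\big(ie^{-i\omega h(j+1/2)},\,1\big).$$
*Then $x_{j+1}=x_j-hn_j$. There is a smooth $S$, whose derivatives of orders one to three are bounded by an absolute constant, such that $S(x_j)=-(1+\omega)hj$ and*
$$\nabla S(x_j+sn_j)=n_j,\qquad S(x_j+sn_j)\ge S(x_j)\qquad\text{for }s\in\{0\}\cup[1/3,1].$$
*Moreover, $\chi=0$ near $x_j$, and $\chi=1$ near $x_j+sn_j$ for $s\ge1/3$.*

*Proof.* The recursion follows from $e^{-i\omega h}(1+ih/2)=1-ih/2$. At $x_j+sn_j$, for $s\ge0$, we can choose the angle so that
$$\varrho^2=1+(s+h/2)^2,\qquad \vartheta-\omega v=\arctan(s+h/2)-\arctan(h/2)-\omega s.$$
The first identity gives the claims on $\chi$. The second quantity lies in $[-1,1]$ when $s\le1$.

Let $R=\sqrt{1+h^2/4}$, and define $J$ by $J(R)=0$ and $J'=(1-\chi)\frac h{2R}+\chi\sqrt{1-\varrho^{-2}}$. Fix a smooth $2\pi$-periodic $f$ with $f(t)=t$ on $[-2,2]$. Fix a smooth $\chi_0$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set
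$$S=(1+\omega)v+\chi_0(\varrho)\big[f(\vartheta-\omega v)+J(\varrho)\big].$$
The derivatives of $\varrho$ and $\vartheta$ are bounded for $\varrho\ge1/4$, so the derivative bounds hold uniformly in $h$.

At the stated points, the radial, angular and axial components of $\nabla S$ are $(s+h/2)/\varrho$, $1/\varrho$ and $1$. These are the components of $n_j$. The value $S(x_j)$ is immediate, and
$$S(x_j+sn_j)-S(x_j)=s+\arctan(s+h/2)-\arctan(h/2)+J(\varrho)\ge0.\qquad\square$$

**The loss.** A clock coordinate $z$ will modulate the gradient norm, and hence the position of the probe. This turns a fixed periodic potential into a moving wave that carries another coordinate $w$ uphill.

Fix smooth functions $P:\mathbb R\to[1/\sqrt7,1/2]$ and $b:\mathbb R\to[0,1]$ of period $1/200$, such that $b$ has mean at least $0.9$ and $P'=20$ on the support of $b$. A smoothed sawtooth works because $20/200<1/2-1/\sqrt7$. Let $Z$ satisfy $Z'=\sqrt{P^{-2}-3}\in[1,2]$.

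Fix a smooth nondecreasing $H$ such that $H(\varphi)-\varphi$ is $2\pi$-periodic and $H'$ is supported where $\sin\varphi\ge1/2$. Fix $\ell>0$ with $\ell\,\sup|b'|\,\sup|H(\varphi)-\varphi|\le1$. All these choices are absolute.

For a small absolute $c_0$, let $r^2=c_0\min\{p^2,\Delta,p\Delta/\alpha\}$, $h=\alpha r$ and $D=\Delta/2$. For $\theta=(x,z,w)\in\mathbb R^3\times\mathbb R\times\mathbb R$, define
$$F=S(x)+Z(z)+w,\qquad L=\psi_D\big(r(F-F(\theta_0))\big)+\frac{82\,r\ell}{p}\,\chi(\varrho)\Big(1+\cos\frac w\ell\Big).$$
Here $\theta_0=(x_0,z_0,w_0)$, with $(z_0,w_0)$ chosen below. The smoothness constant is $O(r+r^2/D+r/p)$, which is at most $1$ for small $c_0$. Also $L(\theta_0)=0$ and $L\ge-\Delta$, so the pair is admissible.

**The dynamics.** Suppose $\theta_t=(x_t,z,w)$ and $r(F(\theta_t)-F(\theta_0))\ge-D$. Then $\nabla L(\theta_t)=r(n_t,Z',1)$, which has norm $r/P\ge2r$. The probe is $(x_t+Pn_t,\,z+PZ',\,w+P)$. By Lemma 1, $F$ is no smaller there, so the truncation is inactive at the probe as well.

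Both kinds of step therefore send $x_t$ to $x_{t+1}$. With $\varphi=(w+P(z))/\ell$, the other coordinates become
$$z^+=z-hZ'\big(z+X_tP(z)Z'(z)\big),\qquad w^+=w-h+\frac{82h}{p}X_t\sin\varphi.\tag{2}$$
Let the chain (2) run for all time. It suffices to show that it satisfies $r(F(\theta_t)-F(\theta_0))\ge-D$ for all $t$ with probability at least $1/2$.

**The drift.** The conditional mean increment of $(z,w)$ is $h(\dot z,\dot w)$, where $\dot z=-\nu$ for some $\nu\in[1,2]$ and $\dot w=82\sin\varphi-1$. A dot will denote the derivative in this direction.

The function $20b-83(1-b)$ has mean $\bar m\ge9.7$. Choose a periodic $U$ with $U'=20b-83(1-b)-\bar m$, and put
$$W(z,w)=\ell\,b(z)\big(H(\varphi)-\varphi\big)+U(z).$$
This function is periodic in both variables. Let $(z_0,w_0)$ maximize it. On the support of $b$ we have $\ell\dot\varphi=\dot w-20\nu$, so
$$\dot w+\dot W=(1-b)\dot w+20b\nu+bH'(\varphi)(\dot w-20\nu)-\nu\ell b'\,(H(\varphi)-\varphi)-\nu U'.$$
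The third term is nonnegative, because $\dot w\ge40$ on the support of $H'$. Using $\dot w\ge-83\nu$ in the first term gives $\dot w+\dot W\ge(\bar m-1)\nu$. Since $\dot Z\ge-2\nu$, we get $\dot Z+\dot w+\dot W\ge6.7$.

Let $V_t=F(\theta_t)+W(z_t,w_t)$. The increments of $(z,w)$ and of $V$ are $O(h/p)$, with conditional second moments $O(h^2/p)$. The term $S$ decreases by at most $2h$ per step. As $h/p\le\sqrt{c_0}$, Taylor's formula gives
$$\mathbb E[V_{t+1}-V_t\mid\theta_t]\ge4.7h-O(h^2/p)\ge4h.$$

Take $\gamma=c'p/h$, with $c'$ small and independent of $c_0$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ shows that $e^{-\gamma(V_t-V_0)}$ is a supermartingale. Hence, with probability at least $1-1/e$, we have for all $t$
$$r(F(\theta_t)-F(\theta_0))\ge r(V_t-V_0)\ge-\frac r\gamma=-\frac{\alpha r^2}{c'p}\ge-D.$$
The first inequality uses the choice of $(z_0,w_0)$, and the last holds for $c_0\le c'/2$. This proves (I).

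### A.4 Construction (II)

Here a SAM step knocks the iterate out of a curved valley. Its return drives a ratchet that stores part of the added loss.

**The loss.** We choose small absolute constants $a,\mu,c_1,\varepsilon,c_*$ in this order. Constants in $O(\cdot)$ depend on none of them, while $C$ may depend on $a,\mu,c_1$.

Let $I_0=\mathbb Z+[-0.1,0.1]$ and $I_1=I_0+\frac12$. Fix a smooth $G_0$ with $G_0(0)=0$, $G_0(s+1)=G_0(s)+1$, and $G_0'\le-1$ outside $I_0$. Put $G_1(s)=G_0(s-\frac12)$. Fix a smooth $\eta:\mathbb C\to[0,1]$ equal to $0$ for $|q|\le1$ and to $1$ for $|q|\ge2$. Set
$$G(q,s)=\mu\big[(1-\eta(q))G_0(s)+\eta(q)G_1(s)\big].$$
Since $G_1-G_0$ is periodic, we can choose $\mu\le a$ so that the gradient and Hessian of $G$ have norm at most $a$. Let
$$c_1=\frac{ae^{-8/\mu}}{20},\quad h=a\alpha,\quad\kappa=\min\Big\{1,\frac{\sqrt\Delta}\alpha\Big\},\quad\delta=c_1h\kappa,\quad r=\varepsilon\delta\sqrt{p/h}.$$
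With $c_*\le a$ we have $r\le\varepsilon\delta$. Also $\delta\le ah\kappa/20\le a^2$.

For $\theta=(\zeta,z,w)\in\mathbb C\times\mathbb R\times\mathbb R$, write $q=\zeta-ae^{iz}$ and $s=w/\delta$. Let $H\ge0$ be the Huber function with $H(0)=0$ and $\nabla H(q)=q\min\{1,\kappa/|q|\}$. Define
$$\Gamma=rz+\delta^2G(q/\delta,s),\qquad F=H(q)+\psi_{\delta^2}(\Gamma),\qquad L=aF,\qquad\theta_0=(a,0,0).$$
Since $\|\nabla\Gamma\|\le2\delta$, the function $F$ is $O(1)$-smooth, so $L$ is $1$-smooth. Moreover $L(\theta_0)-L_*\le\frac32a\delta^2\le\Delta$. RST on $L$ is RST on $F$ with learning rate $h$.

Write $\psi'=\psi_{\delta^2}'(\Gamma)$ and $Q=\nabla H(q)+\psi'\delta\nabla_1G$, where $\nabla_1$ acts on the first argument. With the real inner product on $\mathbb C$,
$$\nabla_\zeta F=Q,\qquad\partial_zF=\psi'r-a\langle Q,ie^{iz}\rangle,\qquad\partial_wF=\psi'\delta\,\partial_sG.\tag{3}$$
Where $\Gamma\ge-\delta^2$, we have $\psi'=1$, and (3) gives $\|\nabla L\|\ge ar/2$. Now $r^2$ is a constant times $\min\{\alpha p,p\Delta/\alpha\}$. It therefore suffices to keep $\Gamma(\theta_t)\ge-\delta^2$ forever with probability at least $1/2$.

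We analyse the chain in which $\psi'$ is replaced by $1$ at the iterates but is unchanged at the probes. It agrees with RST as long as $\Gamma(\theta_t)\ge-\delta^2$. Every step satisfies
$$|q^+-q+hQ|\le ah(r+a|Q|),\qquad|s^+-s|\le ah\le a^2,\tag{4}$$
where $Q$ is evaluated at the point whose gradient is used.

**Step 1: $|q|\le4h\kappa$ at all iterates.** In this region $|Q-q|\le a|q|$, because $\nabla_1G$ vanishes when $|q|\le\delta$. By (4), an SGD step satisfies
$$|q^+-(1-h)q|\le ah(2|q|+r),\tag{5}$$
so it preserves the region.

A SAM step moves $q$ by at most $2h\kappa$, so we need only consider $2h\kappa\le|q|\le4h\kappa$. There (3) gives $u=(q/|q|,0,0)+O(a)$. The $q$-coordinate of the probe is then $q/|q|+O(a)$, and $Q=\kappa(q/|q|+O(a))$ at the probe. By (4), $|q^+|\le|q|-h\kappa+O(ah\kappa)\le|q|$.

Consequently, after $j$ steps of any SGD run,
$$|q_j|\le4h\kappa(1-h/2)^j+2ar.\tag{6}$$
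In particular $|q_j|\le\delta$ for $j\ge n_0:=\lceil\frac2h\log\frac8{c_1}\rceil$.

**Step 2: most points of a run are ready.** Call a point *ready* if a SAM step from it gives $|q^+|\ge ah\kappa/4$. We claim that an infinite SGD run contains at most $C\delta/(hr)$ points that are not ready.

For $j\ge n_0$ we have $Q=q$. Put $d=q-iare^{iz}$ and $g=\partial_zF$, so that $|g-r|\le a|d|+a^2r$ and $|g|\le2\delta$. Expanding $e^{i(z-hg)}$ yields
$$d^+=(1-h)d+iah(g-r)e^{iz}+O(ah\delta|g|).$$
Since $\delta\le a^2$, it follows that $|d^+|\le(1-h/2)|d|+O(a^3hr)$. At time $n_0$ we have $|d|\le2\delta$. Hence $|d|\le a^2r$ whenever $j\ge n_0+\frac2h\log\frac{4\delta}{a^2r}$.

For $j\ge n_0$, the coordinate $s$ follows the increasing map $s\mapsto s-h\mu G_0'(s)$, which has a fixed point in every period. So $s$ is monotone and travels a total distance at most $1$. Thus $|\partial_wF|>a^2r$ for at most $\delta/(a^2hr)$ of these indices.

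We have excluded at most $C\delta/(hr)$ points. At all others, $u=(iae^{iz},1,0)+O(a^2)$, and the $q$-coordinate of the probe is
$$ae^{iz}(1+i-e^{i})+O(a^2).$$
Its modulus is at least $0.4a$, because $1-\cos1>0.45$. So $|Q|\ge0.4a\kappa-a\delta$ at the probe, and (4) gives
$$|q^+|\ge h(1-a^2)|Q|-ahr-\delta\ge ah\kappa/4.$$
This proves the claim.

**Step 3: the ratchet.** Let $N(s)$ equal $k/2$ on $[k/2-0.2,\,k/2+0.2]$ for each $k\in\mathbb Z$, and interpolate linearly. Then $N$ is nondecreasing and $5$-Lipschitz, and $G/\mu=N(s)+O(1)$.

An SGD step never decreases $N(s)$. Indeed, outside $I_0\cup I_1$ it increases $s$, and from inside $I_0\cup I_1$ it stays on the same plateau by (4). A SAM step decreases $N(s)$ by at most $5a^2\le1/200$.

Let $n_1=\lceil1/(\mu h)\rceil$, and consider an SGD run of length at least $n_0+n_1$ that starts with $|q|\ge ah\kappa/4$. By (5), $|q^+|\ge(1-2h)|q|$ while $|q|\ge\delta$. Since $(1-2h)^{n_1}\ge e^{-8/\mu}$, the choice of $c_1$ ensures $|q_j|\ge2\delta$ for $j\le n_1$.

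During this time $s$ increases by at least $\mu h$ per step while outside $I_1$, and it cannot jump over a component of $I_1$. So it visits $I_1$. In the same way it visits $I_0$ between times $n_0$ and $n_0+n_1$. Such a run therefore increases $N(s)$ by at least $1/2$.

**Step 4: the loss balance.** Let epoch $0$ be the initial SGD run. For $k\ge1$, let epoch $k$ be the $k$-th SAM step together with the SGD run that follows it. The run lengths $l_k\ge0$ are independent, with $\Pr(l_k=j)=p(1-p)^j\le p$.

Call epoch $k$ *bad* if $l_k<n_0+n_1$ or if it ends at a point that is not ready. Given the earlier epochs, at most $C\delta/(hr)$ values of $l_k$ are bad. The conditional probability of a bad epoch is thus at most $C\sqrt{p/h}/\varepsilon$, which is at most $1/100$ for small $c_*$. If neither epoch $k-1$ nor epoch $k$ is bad, Step 3 applies to the run of epoch $k$.

By (3) and (6), $z$ travels at most $2hr(l_k+1)+h\kappa$ during epoch $k$. For small $\varepsilon$, the total variation of $rz$ in that epoch is therefore at most
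$$2\varepsilon^2\delta^2p(l_k+1)+\frac{\varepsilon\delta^2}{c_1}\le\mu\delta^2\Big(\frac{p(l_k+1)}{100}+\frac1{200}\Big).$$
Put $Y_k=\mathbf 1\{\text{epoch }k\text{ is bad}\}+p(l_k+1)/100+1/100$. Each bad epoch cancels at most two gains of $1/2$. Hence, throughout epoch $n$,
$$\frac{\Gamma}{\mu\delta^2}\ge\frac{n-1}2-\sum_{k=0}^nY_k-O(1).$$

We have $\mathbb E\,e^{p(l_k+1)/50}\le50/49$, so the Cauchy–Schwarz inequality gives
$$\mathbb E[e^{Y_k}\mid\text{earlier epochs}]\le e^{0.01}\Big(1+\frac{e^2-1}{100}\Big)^{1/2}\Big(\frac{50}{49}\Big)^{1/2}<e^{1/4}.$$
By Ville's inequality, with probability at least $1-1/e$ we have $\sum_{k\le n}Y_k\le(n+1)/4+1$ for all $n$. On this event $\Gamma\ge-O(\mu\delta^2)\ge-\delta^2$ at every iterate. This proves (II) and completes the proof of Theorem 1. $\square$

## Appendix B: Proof of Theorems 2 & 3

### B.1 Proof of Theorem 2

Write $\Lambda=\log\frac1{1-p}$ and fix a small $\eta>0$.

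**Upper bound.** Every $1$-smooth function satisfies the interpolation inequality [13]
$$L(y)\le L(x)+\tfrac12\langle\nabla L(x)+\nabla L(y),y-x\rangle+\tfrac14\|y-x\|^2-\tfrac14\|\nabla L(y)-\nabla L(x)\|^2.$$
Apply it to an SGD step with gradients $g$ and $g^+$ at its endpoints. As in [1], the loss decreases by at least
$$\frac{3\alpha-\alpha^2}4\|g\|^2+\frac\alpha4\|g^+\|^2+\frac{1-\alpha}4\|g-g^+\|^2\ \ge\ \alpha\Big(1-\frac\alpha4\Big)\min\{\|g\|^2,\|g^+\|^2\}.$$

Let $k=\lfloor(1-\eta)\log T/\Lambda\rfloor$. The first $T-1$ steps contain $\lfloor(T-1)/k\rfloor$ disjoint blocks of length $k$. Each block consists only of SGD steps with probability at least $T^{\eta-1}$, independently of the others.

If some block does, then $m_T\le M/(\alpha(1-\alpha/4)k)$. The complementary event has probability at most $\exp(-\lfloor(T-1)/k\rfloor T^{\eta-1})=o(1/\log T)$, and $m_T\le2M$ always. Letting $T\to\infty$ and then $\eta\to0$ gives the upper bound.

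**Lower bound.** We build a finite path on which an SGD step moves one node down and a SAM step moves many nodes up. Let $\gamma=(1-\eta)\Lambda$, and fix an integer $b\ge1$ with
$$(1-p)e^\gamma+pe^{-\gamma b}\le1.\tag{7}$$
Put $A=\alpha(1-(1-\eta)\alpha/4)$, and define $r$ and $h$ by
$$2r^2=\frac{(1-3\eta)M\gamma}{(1+\eta)A\log T},\qquad h=\sqrt{\alpha r}.$$
Asymptotic notation now refers to $T\to\infty$ with $\alpha,p,M,\eta$ fixed.

Using Lemma 1, let $\Sigma(\theta)=hS(\theta/h)$, $\xi_j=hx_j$ and $\tau=(1+\omega)\alpha r$. Then
$$\nabla\Sigma(\xi_j)=n_j,\qquad\Sigma(\xi_j)=-j\tau,\qquad\xi_{j+1}=\xi_j-\alpha rn_j.$$
Let $\bar r=r-(1-\eta)\tau/8$, and define $\Pi$ by
$$\Pi(0)=0,\qquad\Pi'(s)=r-\bar r-\tfrac{1-\eta}2\operatorname{dist}(s,\tau\mathbb Z).$$
The derivative has mean zero, so $\Pi$ is $\tau$-periodic, with $\Pi=O(r^2)$ and $\Pi'=O(r)$. Take a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ near $2$ and supported in $(2-\eta,2+\eta)$. Set
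$$F_0=\bar r\,\Sigma+\phi(\|\nabla\Sigma\|^2)\,\Pi(\Sigma).$$
Then $\nabla F_0=O(r)$, $\nabla F_0(\xi_j)=rn_j$ and $F_0(\xi_j)=-j\bar r\tau$, where $\bar r\tau=(1+o(1))\,2r^2A$.

The first and second derivatives of $\phi(\|\nabla\Sigma\|^2)$ are $O(1/h)$ and $O(1/h^2)$. So $\nabla F_0$ is locally Lipschitz, and almost everywhere
$$\|\nabla^2F_0\|\le\tfrac12(1-\eta)(2+\eta)+O(r/h+r^2/h^2)\le1-\eta/2+o(1).$$

Fix a smooth $\psi$ with $0\le\psi'\le1$ and $\psi'$ compactly supported. We require that $\psi$ be the identity on $[-(1-2\eta)M,0]$ and that its range have length at most $(1-\eta)M$. Passing to $F_1=\psi\circ F_0$ adds $O(r^2)$ to the smoothness constant. It leaves the gradients at $\xi_0,\dots,\xi_n$ unchanged, where
$$n=\Big\lfloor\frac{(1-2\eta)M}{\bar r\tau}\Big\rfloor\ge\frac{(1+\eta)\log T}\gamma\qquad\text{for large }T.$$

The probes $y_j=\xi_j+n_j/\sqrt2$ have a common distance at least $1/\sqrt2$ from the axis. Consecutive probes differ by a rotation through $\omega h$ and an axial shift of $h^2$. If $0<|j-k|\omega h\le\pi$, the planar distance between $y_j$ and $y_k$ is at least $\sqrt2\,\omega h/\pi>0.4h$. If $|j-k|\omega h>\pi$, their axial distance exceeds $\pi h$. The balls of radius $h/5$ around the probes are therefore disjoint. They also avoid the nodes $\xi_k$, which lie within $2h$ of the axis.

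Let $\phi_1$ be a smooth bump supported in the ball of radius $1/5$ and equal to $1$ near the origin. Define
$$L=F_1+\sum_{j=0}^n\langle v_j,\theta-y_j\rangle\,\phi_1\Big(\frac{\theta-y_j}h\Big),\qquad v_j=\frac{\xi_j-\xi_{(j-b)_+}}\alpha-\nabla F_1(y_j).$$
Since $v_j=O(r)$, the bumps add $O(r/h)=o(1)$ to the smoothness constant and $o(1)$ to the range. For large $T$, the loss $L$ is thus $1$-smooth with range at most $M$.

From $\xi_j$ with $j\le n$, an SGD step goes to $\xi_{j+1}$ and a SAM step goes to $\xi_{(j-b)_+}$. Started at $\xi_0$, the index is a random walk with increments $+1$ and $-b$, reflected at zero.

For the index to exceed $n$ before time $T$, the unreflected increments must sum to more than $n$ from one of at most $T$ starting times. By (7) and Ville's inequality, this has probability at most $Te^{-\gamma n}\le T^{-\eta}$. Otherwise $m_T=2r^2$. Hence $W_T\ge(1-T^{-\eta})\,2r^2$. Letting $T\to\infty$ and then $\eta\to0$ completes the proof. $\square$

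### B.2 Proof of Theorem 3

Let $\bar p=\sup_tp_t$, and fix positive integers $M$ and $k$. Consider successive stopping times, at least $k$ steps apart, at which $L(\theta_t)-L_*\le M$. Each is followed by $k$ SGD steps with conditional probability at least $(1-\bar p)^k$. Every such run contains an iterate with $\|\nabla L\|^2\le2M/(\alpha k)$.

By the conditional Borel–Cantelli lemma, if there are infinitely many of these stopping times, then almost surely there are infinitely many such runs. If $L(\theta_t)\not\to\infty$, there are infinitely many stopping times for some $M$ and every $k$. This proves the dichotomy.

Now suppose that $\|\nabla L\|\ge1$ above some level. Inequality (8) below holds with $\Xi_t\le1$. So from any fixed time, $L(\theta_t)-L_*$, stopped when the loss first falls to that level or below, is a nonnegative supermartingale. It has a finite limit almost surely. Taking a union over the starting time gives $\Pr(L(\theta_t)\to\infty)=0$. $\square$

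## Appendix C: Proof of Propositions 1 & 2

### C.1 Proof of Proposition 1

Condition on $\theta_t$ and drop the index $t$. The update direction is $g+n+Xe$, where $g=\nabla L(\theta_t)$, $\mathbb En=0$, $\mathbb E\|n\|^2\le\sigma^2$ and $\|e\|\le\lambda$. The trial $X$ is independent of $(n,e)$. By smoothness, the expected change in the loss is at most
$$-\alpha\Big(1-\frac\alpha2\Big)\|g\|^2-\alpha(1-\alpha)p\langle g,\mathbb Ee\rangle+\frac{\alpha^2}2\big(\sigma^2+2p\lambda\sigma+p\lambda^2\big).$$
Using $2p\lambda\|g\|\le\|g\|^2+p^2\lambda^2$, we obtain
$$\mathbb E[L(\theta_{t+1})\mid\theta_t]\le L(\theta_t)-\frac{\alpha_t}2\big(\|\nabla L(\theta_t)\|^2-\Xi_t\big).\tag{8}$$
Take expectations, sum over $t<T$, and bound the minimum by the weighted average. $\square$

### C.2 Proof of Proposition 2

Let $L'=(1-\varepsilon)p$ on $[-\varepsilon/2,\varepsilon/2]$ and $L'=-(1-\varepsilon)(1-p)$ on $[1-\varepsilon/2,1+\varepsilon/2]$. Join these pieces with slope $-1$, and extend $L'$ to a compactly supported $1$-Lipschitz function. Then $L$ is bounded and $1$-smooth.

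While $|\theta_t|\le\varepsilon/2$, the probe is $\theta_t+1$. The increment of $\theta_t$ then has mean zero and variance at most $\alpha_t^2p(1-p)$. Doob's inequality for the stopped martingale bounds the probability of ever leaving this interval by $4p(1-p)\varepsilon^{-2}\sum_t\alpha_t^2$. $\square$
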